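# Incremental scenario optimization in closed loop with finitely many regimes

Claude

*Autonomous unpublished manuscript*

**Abstract—** The scenario approach certifies decisions computed from independent, identically distributed observations. This assumption fails when observations are collected while the current decision is in operation. We study data drawn from $m$ unknown regimes, each of them i.i.d. The switching among regimes is hidden and arbitrary: it may depend on the decisions, on the past, and even on future observations. Consider a program of complexity at most $k$, convex or not, with ties broken by a fixed order. We prove that the number $M$ of violations of its running solution in $T$ steps satisfies $\mathbb E\,2^M\le\binom{T+mk/\ln 2}{T}$. For large $T$, no method can improve the resulting worst-case bound on $\mathbb E M$ by more than a factor 2.09. We then let the law of the data be a mixture of the regimes, with weights set by the decision in operation. An incremental algorithm that knows neither $m$ nor $k$ returns, with confidence $1-\beta$, a decision whose risk under its own law is at most $\epsilon$. It uses $O\big((mk\ln(1/\epsilon)+\ln(1/\beta))/\epsilon\big)$ scenarios on average. For $m\ge2$, $\epsilon\le1/8$ and $\beta\le1/4$, this is worst-case optimal up to a universal constant.

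## I. Introduction

In scenario optimization, observations $\delta_1,\dots,\delta_N$ of an uncertain parameter $\delta\in\Delta$ are turned into a decision by solving

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to}\qquad x\in\mathcal X_{\delta_t},\quad t=1,\dots,N. \tag{1}$$

The observations are called scenarios, and the solution is written $x_N^*$. Its complexity is the least number of scenarios from which it can be reconstructed. Suppose the scenarios are i.i.d. and $N$ is a large enough multiple of

$$\frac{k+\ln(1/\beta)}{\epsilon}. \tag{2}$$

Then there is probability at most $\beta$ of obtaining a solution that has complexity at most $k$ and violation probability above $\epsilon$. This theory was developed in [1]–[3], and the exact bound is given in [4].

The complexity is seldom known beforehand. Garatti and Campi [5] therefore proposed to alternate between solving (1) and collecting further scenarios, so that the data set grows only as far as the problem requires. See also [6], [7].

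This alternation raises a question that one-shot design hides: under what conditions are the later scenarios collected? On a working plant, they are measured with the latest decision installed. A new controller may excite operating modes that the old one never reached, and a new tariff may attract different customers. Let $\mathbb P_x$ be the law of a scenario while decision $x$ is in operation.

*Definition 1 (closed-loop risk):* The risk of $x\in\mathcal X$ is $V(x)=\mathbb P_x\{\delta:\ x\notin\mathcal X_\delta\}$. □

Closing the loop creates two difficulties:

i. the data are no longer exchangeable, and exchangeability is the basis of (2);

ii. every update of the decision changes the law by which the decision is judged.

### A. Paper contribution

We assume that scenarios come from $m$ regimes with fixed, unknown laws, and that feedback selects the active regime. The regimes are not observed. The switching need not be stationary, mixing, or weakly dependent on the decision. We prove three results for programs of complexity at most $k$.

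- Theorem 1 bounds the number of violations of the running scenario solution under every switching mechanism. The bound is of order $mk\ln(1+T/(mk))$ over $T$ steps.
- Theorem 2 concerns laws $\mathbb P_x$ that are mixtures of the regimes. It shows that an incremental algorithm reaches closed-loop risk $\epsilon$ with an expected number of scenarios of order
$$\frac{mk\ln(1/\epsilon)+\ln(1/\beta)}{\epsilon}. \tag{3}$$
- Theorem 3 gives matching worst-case lower bounds for all methods. In particular, the factor $\ln(1/\epsilon)$, which is absent from (2), is unavoidable as soon as there are two regimes.

The analyses in [1]–[7] concern i.i.d. data. Several data sets are treated in [8], with known labels and sizes fixed in advance. Decision-dependent laws are the subject of performative prediction [9] and of its scenario counterpart [10], which study convergence to a fixed point under regularity conditions on $x\mapsto\mathbb P_x$.

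The closest results on prediction errors come from online learning. Wu, Grama and Szpankowski [11] consider processes with at most $m$ distinct conditional laws. For a class of VC dimension $v$ and mixable losses, they obtain regret $O(mv\ln^3T)$ with a specially designed predictor. Block, Rakhlin and Shetty [12] obtain bounds of order $\sqrt T$, up to logarithms, for empirical risk minimization over VC classes under the wider assumption of bounded conditional densities. Theorem 1 has the optimal single logarithm and applies to the ordinary solution of (1). It needs no finite VC dimension, and it allows the switching to anticipate the data.

Several ingredients are borrowed. The proof of Theorem 1 builds on backwards analysis [13], [14], which handles a switching sequence fixed in advance. The new step is a count of chains in the lattice of sample sizes, which handles all switching sequences at once. Pooling data gathered under successive decisions is the principle of [15]. Sequential validation is standard [16], and our test with gradually relaxed thresholds adapts an idea of Grossman and Moshkovitz [17].

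### B. Structure of the paper

Section II introduces the model and the algorithm. The results are stated in Section III and proved in Section IV. Section V applies them to hidden Markov data and to nonlinear systems with Gaussian noise.

## II. Incremental scenario optimization in closed loop

As is customary, measurability is assumed throughout. Convexity and non-degeneracy are not.

*Assumption 1 (existence and tie-break):* There is a total order $\preceq$ on $\mathcal X$ such that $c(x)<c(x')$ implies $x\prec x'$. For every finite list $S$ of scenarios, including the empty list, the feasible set of (1) has a least element $x(S)$, which is taken as the solution. □

Adding constraints can only move the solution upwards in this order. Hence

$$B\subseteq S\subseteq S'\ \text{ and }\ x(B)=x(S')\quad\Longrightarrow\quad x(S)=x(S'). \tag{4}$$

*Definition 2 (support set and complexity):* A support set of $S$ is a sublist $B$ with $x(B)=x(S)$. The complexity of $S$ is the smallest size of a support set. We write $s_t^*$ for the complexity of $(\delta_1,\dots,\delta_t)$, and we call $x_t^*=x(\delta_1,\dots,\delta_t)$ the running solution. □

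For convex programs in $d$ variables with a convex tie-break rule, the complexity is at most $d$ [1]. It is often much smaller.

*Assumption 2 (arbitrary switching):* There are $m$ independent streams $\xi_{i,1},\xi_{i,2},\dots$, for $i=1,\dots,m$, and stream $i$ is i.i.d. with law $Q_i$. At time $t$ a label $i_t\in\{1,\dots,m\}$ is selected, and $\delta_t$ is the first unused element of stream $i_t$. The labels are arbitrary random variables and may depend on all the streams. □

Dependence on unused elements occurs in practice. It arises when $m$ test benches run in parallel and the duration of each experiment depends on its outcome.

In the *closed-loop model*, the user selects a decision $x$ before each observation, and the observation has conditional law $\mathbb P_x$ given the past. To count the scenarios needed in this model we use the following assumption.

*Assumption 3 (decision-dependent mixture):* $\mathbb P_x=\sum_{i=1}^m w_i(x)Q_i$, where $w(x)$ is a probability vector that depends arbitrarily on $x$. □

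This is a special case of Assumption 2: draw the label from $w(x)$ and read the next element of that stream.

The following example shows that the usual link between risk and complexity breaks down in closed loop.

*Example 1:* Let $x=(y,z)\in\mathbb N\times\{0,1\}$ and $c(x)=2y+z$. Regime 1 imposes $y\ge Y$, with $Y$ geometric. Regime 2 draws an infinite sequence $\omega$ of fair bits and imposes $z\ge\omega_y$. In the solution, $y$ is the largest $Y$ seen and $z$ is the largest $\omega_y$ seen, so the complexity is at most 2.

Keep the running solution in operation, and let it activate regime 1 if $z=1$ and regime 2 if $z=0$. While $z=1$, the variable $y$ keeps moving to new values, and it eventually reaches one at which all stored bits vanish. Thus regime 2 is visited infinitely often, and each of its scenarios violates the running solution with probability $1/2$. If the labels were fixed in advance, exchangeability would bound this probability by $2/n$ for the $n$-th such scenario. □

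For this reason, our algorithm tests each decision by operating it. All scenarios from an unsuccessful test are then used for design. Define

$$N_h=8^h\lceil128/\epsilon\rceil,\qquad \tau_h=\frac\epsilon2\,(1-2^{-h}),\qquad h_j=\min\Big\{h\ge0:\ 16\cdot8^h\ge\ln\frac{j(j+1)}\beta\Big\}.$$

*Algorithm 1 (closed-loop incremental scenario optimization):* The inputs are $\epsilon$ and $\beta$, and the output is $x^*$.

0. Start with no scenarios and with $j=1$.
1. Solve (1) with all scenarios collected so far. Put the solution $\hat x_j$ in operation.
2. For $h=0,\dots,h_j$, collect a block of $N_h$ new scenarios. If more than $\tau_hN_h$ of them violate $\hat x_j$, the iteration *fails*: increase $j$ by one and go to step 1.
3. If no block fails, halt and return $x^*=\hat x_j$. □

The output is a scenario solution. Almost surely, it costs no more than any given decision that has zero violation probability under all regimes.

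## III. Number of violations and number of scenarios

For an integer $k\ge1$, let

$$M_k(T)=\#\{t\le T:\ x^*_{t-1}\notin\mathcal X_{\delta_t}\ \text{ and }\ s_t^*\le k\}.$$

When the complexity never exceeds $k$, this is the total number of violations of the running solution. For real $a>0$, write $\binom{T+a}{T}=\prod_{t=1}^T(1+a/t)$.

**Theorem 1:** Under Assumptions 1 and 2, for all integers $k,T\ge1$,

$$\mathbb E\,2^{M_k(T)}\le\binom{T+a}{T},\qquad a=\frac{mk}{\ln2}. \tag{5}$$

Consequently, for any $\beta\in(0,1)$, with probability at least $1-\beta$,

$$M_k(T)\le2.09\,mk\Big[1+\ln\Big(1+\frac T{mk}\Big)\Big]+\log_2\frac1\beta. \tag{6}$$

The expectation $\mathbb EM_k(T)$ is at most the first term on the right of (6). □

For instance, take four regimes and complexity at most five. With confidence $1-10^{-6}$, at most 514 violations occur in a million steps, however the regimes are switched.

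For Algorithm 1, let $N\le\infty$ be the total number of scenarios collected. Let $\bar s$ be the supremum of $s_t^*$ over the run.

**Theorem 2:** Consider the closed-loop model under Assumption 1, with $\epsilon\in(0,1/2]$ and $\beta\in(0,1)$.

(a) For any laws $\mathbb P_x$, the probability that Algorithm 1 halts with $V(x^*)>\epsilon$ is at most $\beta$.

(b) There is a universal constant $C$ such that, under Assumption 3 and for every $k\ge1$,

$$\mathbb E\big[N\,\mathbf 1\{\bar s\le k\}\big]\le C\,\frac{mk\ln(1/\epsilon)+\ln(1/\beta)}{\epsilon}.$$

In particular, if the complexity never exceeds $k$, the algorithm halts almost surely and the right-hand side bounds $\mathbb EN$. □

As in [5], the size of the data set adapts to the complexity actually met. It also adapts to the number of regimes.

For the lower bounds, let $\mathcal C(m,k)$ be the following class of problems with $m$ regimes satisfying Assumption 1. The domain is $[0,1]^k$, the cost is $\sum_qx_q$, and each constraint confines one coordinate to a closed interval. These are linear programs of complexity at most $k$.

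A *method* is any rule, possibly randomized, that selects decisions from the constraints observed so far. It may know $m$ and $k$. It may operate and return any decision, whatever its cost.

**Theorem 3:** Let $k\ge1$.

(a) Let $m$ divide $T$. For every method there are a problem in $\mathcal C(m,k)$ and a label sequence fixed in advance on which the method's expected number of violations in $T$ steps is at least $mk\ln(1+T/(mk))$.

(b) Let $m\ge2$, $\epsilon\le1/8$ and $\beta\le1/4$. Suppose that, on every closed-loop problem in $\mathcal C(m,k)$ satisfying Assumption 3, a method halts almost surely and returns a decision of risk at most $\epsilon$ with probability at least $1-\beta$. Then, on one of these problems, the number $N$ of scenarios it uses satisfies

$$\mathbb EN\ge\max\left\{\frac{(m-1)\,k\,\lfloor\log_2\frac1{4\epsilon}\rfloor}{512\,\epsilon},\ \frac{\ln\frac1{2\beta}}{3\epsilon}\right\}. \tag{7}$$ □

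In the stated range, (7) is at least a universal constant times (3). Part (a) says that the plain running solution, facing switching that knows the future, is asymptotically within a factor 2.09 of the best worst-case guarantee against switching fixed in advance.

*Remark 1:* Algorithm 1 is tuned for the optimal order, and $C$ is large. A simpler test has smaller constants but loses a logarithmic factor. Let iteration $j$ fail at its first violation, and halt if none occurs in $n_j=\lceil\epsilon^{-1}\ln(j(j+1)/\beta)\rceil$ scenarios. Theorem 2(a) still holds, because $(1-\epsilon)^{n_j}\le\beta/(j(j+1))$. Under Assumption 3 with complexity at most $k$, inequality (5) shows that the first $r$ iterations all fail with probability at most $2^{-r}\binom{T+a}T$, where $T=n_1+\dots+n_r$. □

## IV. Proofs

### A. Proof of Theorem 1

We associate a distinct chain with every subset of the violations. We then bound the expected number of all chains, a quantity that does not involve the labels.

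*Step 1: cores and chains.* Vectors in $\mathbb N^m$ are ordered componentwise, and $|n|=\sum_in_i$. Let $S(n)$ consist of the first $n_i$ elements of each stream $i$. Elements in different positions count as different objects, even when their values agree.

The *core* of $S(n)$ is the intersection of all its support sets of size at most $k$. If there is no such support set, the core is empty. The core has at most $k$ elements, and it does not depend on the order of the objects in $S(n)$.

For $n'\le n$ with $n'\ne n$, write $n'\to n$ if

$$\xi_{i,n_i}\text{ belongs to the core of }S(n)\text{ for every }i\text{ with }n'_i<n_i.$$

A *chain* ending at $n$ is a sequence $0=n^0\to n^1\to\dots\to n^r=n$, with $r\ge0$. Let $Z(n)$ be the number of such chains. Then $Z(0)=1$, and $Z(n)$ depends only on the stream prefixes that form $S(n)$.

*Step 2: violations produce chains.* We show that, for all values of the streams and labels,

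$$2^{M_k(T)}\le\sum_{|n|\le T}Z(n). \tag{8}$$

Let $\nu(t)\in\mathbb N^m$ count the elements used from each stream up to time $t$, so that $x_t^*=x(S(\nu(t)))$. A violation at time $t$ gives $x^*_{t'}\preceq x^*_{t-1}\prec x^*_t$ for all $t'<t$. Hence the solutions at the times counted by $M_k(T)$ differ from one another and from $x_0^*$.

Take any subset $t_1<\dots<t_r$ of these times, and put $t_0=0$ and $n^0=0$. Given $n^{l-1}\le\nu(t_{l-1})$, consider the vectors $n$ such that

$$n^{l-1}\le n\le\nu(t_l)\quad\text{and}\quad S(n)\text{ contains some }B\text{ with }|B|\le k,\ x(B)=x^*_{t_l}. \tag{9}$$

The vector $\nu(t_l)$ satisfies (9), since $s^*_{t_l}\le k$. Let $n^l$ be a minimal vector satisfying (9). By (4), $x(S(n^l))=x^*_{t_l}$, and therefore $n^l\ne n^{l-1}$.

Suppose $n_i^l>n_i^{l-1}$. If some support set of $S(n^l)$ of size at most $k$ omitted $\xi_{i,n_i^l}$, we could lower $n_i^l$ by one and still satisfy (9). This contradicts minimality, so $\xi_{i,n^l_i}$ is in the core. Thus $n^{l-1}\to n^l$.

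We have built a chain with $|n^r|\le T$. It determines the solutions $x(S(n^l))$, and hence the times $t_l$. Different subsets therefore give different chains, which proves (8).

*Step 3: counting chains.* Put $\theta=k/\ln2$, and let $f(u)$ be the coefficient of $\zeta^u$ in $(1-\zeta)^{-\theta}$. Then $f(0)=1$ and $(u+1)f(u+1)=(u+\theta)f(u)$. By induction,

$$\sum_{u'=0}^{u-1}f(u')=\frac u\theta\,f(u). \tag{10}$$

Let $F(n)=\prod_if(n_i)$. Fix arbitrary values for the objects in $S(n)$, and arrange the $n_i$ objects of each stream in uniformly random order, independently across streams. We claim that

$$\mathbb E\,Z(n)\le F(n). \tag{11}$$

We use induction on $|n|$. The case $n=0$ is immediate, so let $n\ne0$. For a nonempty set $I\subseteq\{i:n_i\ge1\}$, let $E_I$ be the event that $\xi_{i,n_i}$ is in the core of $S(n)$ for all $i\in I$. Let $D_I$ be the set of $n'$ with $n'_i<n_i$ for $i\in I$ and $n'_i=n_i$ for $i\notin I$. Classifying chains by their last step gives

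$$Z(n)=\sum_{I\ne\emptyset}\mathbf 1_{E_I}\sum_{n'\in D_I}Z(n').$$

Let $\kappa_i$ be the number of core objects in stream $i$. These numbers do not depend on the random order, and

$$\sum_i\kappa_i\le k,\qquad \mathbb P(E_I)=\prod_{i\in I}\frac{\kappa_i}{n_i}.$$

Fix $n'\in D_I$, and condition on which object occupies each position beyond $n'$. This determines $E_I$. It leaves the first $n'_i$ objects of the streams in independent, uniformly random orders. The induction hypothesis therefore gives

$$\mathbb E\big[\mathbf 1_{E_I}Z(n')\big]\le\mathbb P(E_I)\,F(n').$$

By (10), $\sum_{n'\in D_I}F(n')=F(n)\prod_{i\in I}(n_i/\theta)$. Hence

$$\mathbb EZ(n)\le F(n)\sum_{I\ne\emptyset}\prod_{i\in I}\frac{\kappa_i}\theta=F(n)\Big[\prod_i\Big(1+\frac{\kappa_i}\theta\Big)-1\Big]\le F(n)\big(e^{k/\theta}-1\big)=F(n).$$

This proves (11). Reordering within streams preserves their joint law, so (11) also holds for the streams of Assumption 2.

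*Step 4: conclusion.* The sum $\sum_{|n|\le T}F(n)$ is the coefficient of $\zeta^T$ in $(1-\zeta)^{-m\theta-1}$, which equals $\binom{T+a}T$. Together with (8) and (11), this gives (5). Moreover,

$$\ln\binom{T+a}T\le\int_0^T\ln\Big(1+\frac at\Big)\mathrm dt=T\ln\Big(1+\frac aT\Big)+a\ln\Big(1+\frac Ta\Big)\le a\Big[1+\ln\Big(1+\frac Ta\Big)\Big]. \tag{12}$$

Since $a\ge mk$ and $(\ln2)^{-2}<2.09$, Markov's inequality gives (6), and Jensen's inequality gives the bound on $\mathbb EM_k(T)$. ■

### B. Proof of Theorem 2

We use Chernoff's bounds. If $X$ is binomial with parameters $n$ and $v$, and $0\le g\le v$, then

$$\mathbb P\{X\le(v-g)n\}\le e^{-ng^2/(2v)},\qquad\mathbb P\{X\ge(v+g)n\}\le e^{-ng^2/(3v)}.$$

Given the past, the number of violations in each block of iteration $j$ is binomial with success probability $V(\hat x_j)$.

*Part (a).* Suppose $V(\hat x_j)>\epsilon$. Since $\tau_h\le\epsilon/2$, the last block is passed with probability at most

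$$e^{-\epsilon N_{h_j}/8}\le e^{-16\cdot8^{h_j}}\le\frac\beta{j(j+1)}.$$

Summing over $j$ proves (a).

*Part (b), cost of a failed iteration.* Let $Y_j$ be the number of scenarios in iteration $j$ if that iteration takes place and fails, and let $Y_j=0$ otherwise.

To fail at block $h\ge1$, the iteration must pass block $h-1$ and then fail block $h$. Put

$$v=\frac{\tau_{h-1}+\tau_h}2\le\frac\epsilon2,\qquad g=\frac{\tau_h-\tau_{h-1}}2=\epsilon\,2^{-h-2},$$

so that $N_{h-1}g^2/\epsilon\ge2^h$. If $V(\hat x_j)\ge v$, block $h-1$ is passed with probability at most $e^{-2^h}$. If $V(\hat x_j)<v$, block $h$ fails with probability at most $e^{-2^h}$. A failure at block $h$ uses at most $\frac87\,8^hN_0$ scenarios. Hence, whatever the risk of $\hat x_j$,

$$\mathbb E[Y_j\mid\text{past}]\le\frac87N_0\Big(1+\sum_{h\ge1}8^he^{-2^h}\Big)\le4N_0. \tag{13}$$

*Part (b), number of iterations.* Let $J$ be the number of iterations that start before any $s_t^*$ has exceeded $k$. The event $\{J\ge j\}$ is determined before iteration $j$ collects data. If the algorithm halts, continue the data sequence by operating its output, so that Theorem 1 applies at every horizon.

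A failed iteration contains a scenario that violates $\hat x_j$. The running solution equals $\hat x_j$ until the first such scenario arrives, so this scenario also violates the running solution. Thus $J>r$ implies $M_k(Y_1+\dots+Y_r)\ge r$. By (13), (5) and Markov's inequality, for every integer $T\ge1$,

$$\mathbb P\{J>r\}\le\frac{4N_0r}T+2^{-r}\binom{T+a}T.$$

Write $u=r/a$ and take $T=\lceil ae^{u/2}\rceil\le2ae^{u/2}$. Using (12) and $\ln2-\frac12>0.19$, we get

$$\mathbb P\{J>r\}\le4N_0\,u\,e^{-u/2}+\big(3e^{1-0.19u}\big)^a.$$

Let $u_0=4\ln(8N_0)$, which exceeds 27. For $u\ge u_0$, each of the two terms is at most $e^{-(u-u_0)/6}$; here we use $ue^{-u/4}<2$ and $a\ge1$. Summing over $r\ge0$ yields

$$\mathbb EJ\le au_0+1+2(1+6a)\le a(u_0+15). \tag{14}$$

*Part (b), total cost.* On $\{\bar s\le k\}$, the variable $J$ counts all iterations, and it is almost surely finite by (14). By the definition of $h_J$, the last iteration uses at most

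$$\tfrac87N_0\Big(1+\tfrac12\ln\tfrac{J(J+1)}\beta\Big)\le\tfrac87N_0\Big(2J+\tfrac12\ln\tfrac1\beta\Big)$$

scenarios. By (13), $\mathbb E\sum_{j\le J}Y_j\le4N_0\,\mathbb EJ$. Therefore

$$\mathbb E\big[N\,\mathbf 1\{\bar s\le k\}\big]\le N_0\big(7\,\mathbb EJ+\ln(1/\beta)\big).$$

Now use (14) and $N_0\le129/\epsilon$. ■

### C. Proof of Theorem 3

*Construction.* Fix integers $L$ and $b$. For each coordinate $q$, build nested intervals

$$[0,1]=I_{q,0}\supset I_{q,1}\supset\dots\supset I_{q,L}.$$

To obtain $I_{q,\ell}$, cut $I_{q,\ell-1}$ into $2b$ equal closed parts and pick one of the $b$ odd-numbered parts uniformly at random. All choices are independent. Scenario $(q,\ell)$ has *level* $\ell$ and imposes $x_q\in I_{q,\ell}$. Scenarios of level 0 are void. It suffices to prove the bounds on average over the intervals, since they then hold for some fixed choice.

Let $D_q(x)=\max\{\ell:x_q\in I_{q,\ell}\}$. Let $K_q(t)$ be the largest level observed for coordinate $q$ up to time $t$, with $K_q(0)=0$. Call a decision chosen after $t$ observations *lucky* if $D_q(x)>K_q(t)$ for some $q$.

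Suppose that the law of each new pair $(q,\ell)$ depends on the intervals only through those already revealed, namely the $I_{q,\ell}$ with $\ell\le K_q(t)$. Then the remaining choices are still uniform given the past. In this case each decision is lucky with probability at most $k/b$.

*Part (a).* Let $L=mH$, where $H$ is a large integer. Regime $i$ picks $q$ uniformly and, independently, picks $\ell$ uniformly from $\{(i-1)H+1,\dots,iH\}$. Run regimes $1,\dots,m$ in this order, for $T/m$ steps each.

Call a scenario a *record* if its level exceeds all earlier levels for its coordinate. A record violates every decision that is not lucky. The expected number of violations is therefore at least the expected number of records minus $Tk/b$.

Consider the $n$-th scenario of a regime. Let $G$ be the number of earlier scenarios of that regime with the same coordinate, so $\mathbb EG=(n-1)/k$. As $H\to\infty$, the probability of a record tends to $\mathbb E[1/(1+G)]$, which is at least $k/(k+n-1)$ by Jensen's inequality. Finally,

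$$m\sum_{n=1}^{T/m}\frac k{k+n-1}>mk\ln\Big(1+\frac T{mk}\Big).$$

The inequality is strict, so (a) follows for large $H$ and $b$.

*Part (b), first term.* Let $H=\lfloor\log_2\frac1{4\epsilon}\rfloor\ge1$ and $L=(m-1)H$. Regime $m$ produces only void scenarios. Regime $i<m$ picks $q$ uniformly and, independently, picks level $(i-1)H+h$ with probability $2^{-h}$, for $h=1,\dots,H$. With the remaining probability it produces a void scenario.

For $D\in\{0,\dots,L\}^k$, let $\lambda(D)$ be the least $\ell\ge1$ such that at least $k/2$ coordinates have $D_q<\ell$. The function $\lambda$ is nondecreasing, and $\lambda\le L+1$. If $\lambda(D(x))=L+1$, set $\mathbb P_x=Q_m$. Otherwise write $\lambda(D(x))=(i-1)H+h$ with $1\le h\le H$, and set

$$\mathbb P_x=4\epsilon2^h\,Q_i+(1-4\epsilon2^h)\,Q_m.$$

In the latter case, level $\lambda(D(x))+u$ has probability at most $4\epsilon2^{-u}$ for each $u\ge0$, with equality at $u=0$. In particular,

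$$\lambda(D(x))\le L\quad\Longrightarrow\quad V(x)\ge2\epsilon. \tag{15}$$

Consider an auxiliary experiment in which the law of scenario $t+1$ is computed from the componentwise minimum of $D(x)$ and $K(t)$, in place of $D(x)$. This law depends only on revealed intervals. The true and auxiliary experiments can be coupled to agree until the first lucky decision.

In the auxiliary experiment, let $\lambda_t=\lambda(K(t))$, and let $\ell_t$ be the level of scenario $t$. Give this scenario the credit $\max\{\ell_t-\lambda_{t-1}+1,0\}$. Since $\lambda$ is monotone, the event $\ell_t=\lambda_{t-1}+u$ has conditional probability at most $4\epsilon2^{-u}$. The expected credit per step is therefore at most

$$4\epsilon\sum_{u\ge0}(u+1)2^{-u}=16\epsilon.$$

When $\lambda_t$ first exceeds a level $\ell$, more than $k/2$ coordinates have $K_q(t)\ge\ell$. Hence more than $k/2$ times $t'\le t$ satisfy $\lambda_{t'-1}\le\ell\le\ell_{t'}$. Summing over $\ell=1,\dots,L$ shows that reaching $\lambda_t=L+1$ takes a total credit of at least $kL/2$.

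Let $n=\lfloor kL/(128\epsilon)\rfloor$ and $b\ge4k(n+1)$. By Markov's inequality, $\lambda_t$ reaches $L+1$ within $n$ steps with probability at most $1/4$. A lucky decision occurs among the first $n+1$ decisions, the output included, with probability at most $1/4$.

By (15), the method therefore halts within $n$ steps with risk at most $\epsilon$ with probability at most $1/2$. Its overall success probability is at least $3/4$. Thus $\mathbb P\{N>n\}\ge1/4$, and $\mathbb EN\ge(n+1)/4\ge kL/(512\epsilon)$.

*Part (b), second term.* Consider three problems without feedback. In problem 0, all scenarios are void. In problems 1 and 2, a scenario imposes $x_1\le1/3$, respectively $x_1\ge2/3$, with probability $2\epsilon$, and is void otherwise.

Every decision has risk $2\epsilon$ in at least one of problems 1 and 2. In both, a run of $n$ void scenarios has probability $(1-2\epsilon)^n$. Adding their error probabilities gives $\mathbb E_0(1-2\epsilon)^N\le2\beta$, where $\mathbb E_0$ refers to problem 0. Jensen's inequality and $-\ln(1-2\epsilon)\le3\epsilon$ complete the proof. ■

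## V. Examples

In this section Assumption 1 holds, and every finite list has complexity at most $k$.

### A. Hidden Markov data without a mixing condition

Let the scenarios be emitted by a stationary hidden Markov model with $m$ states. Given $\delta_1,\dots,\delta_N$, draw $n$ uniformly from $\{0,\dots,N\}$, and let $\hat x$ be the solution for the last $n$ scenarios. Averaging over window lengths is also used in [18] to predict Markov chains. By stationarity and Theorem 1,

$$\mathbb P\{\hat x\notin\mathcal X_{\delta_{N+1}}\}=\frac{\mathbb EM_k(N+1)}{N+1}\le\frac{2.09\,mk}{N+1}\Big[1+\ln\Big(1+\frac{N+1}{mk}\Big)\Big].$$

The bound does not involve the transition matrix. It holds even if the chain takes far longer than $N$ steps to mix.

### B. A continuum of laws

Let $\mu$ be an unknown probability on $\Delta$, and let $\phi:\Delta\to[0,1]^p$ be an unknown map. Suppose that, given the past, $\delta_t$ has density proportional to $\exp\langle\vartheta_t,\phi(\delta)\rangle$ with respect to $\mu$. The vector $\vartheta_t$ may be any function of the past with $\vartheta_t\ge0$ and $\|\vartheta_t\|_1\le R$.

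**Corollary 1:** With probability at least $1-2\beta$, the number of violations in $T$ steps satisfies (6) with $m=\binom{A+p}p$, where $A=\lceil2R+\ln(T/\beta)\rceil$. □

*Proof:* Expanding the exponential writes each conditional law as a mixture of the fixed laws $Q_\alpha\propto\phi_1^{\alpha_1}\cdots\phi_p^{\alpha_p}\,\mu$, for $\alpha\in\mathbb N^p$. Terms of zero mass are dropped. Given the past and $\delta_t$, the label $\alpha$ has independent Poisson components with means $\vartheta_{t,j}\phi_j(\delta_t)$. Hence

$$\mathbb P\{|\alpha|>A\}\le e^{(e-1)R-A}\le\beta/T.$$

Generate the data from one stream for each $\alpha$, and form a second sequence by replacing every label with $|\alpha|>A$ by the label 0. The second sequence satisfies Assumption 2 with the stated $m$. It equals the first with probability at least $1-\beta$. Apply Theorem 1. ■

As an application, let the scenarios be the states of a system

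$$\delta_t=f_t+\eta_t\in\mathbb R^p.$$

Here $\eta_t$ is standard Gaussian and independent of the past. The drift $f_t$ is any function of past states and decisions with $\|f_t\|_\infty\le\rho$.

Put $W=\rho+\sqrt{2\ln(2pT/\beta)}$. Except with probability $\beta$, the first $T$ states can be coupled to agree with those of the process whose transitions are conditioned on $[-W,W]^p$. The conditioned transitions have the form above, with

$$\phi_j(\delta)=\frac{\delta_j+W}{2W},\qquad \vartheta_{t,j}=2W(f_{t,j}+\rho),\qquad R=4p\rho W.$$

The base law $\mu$ has density proportional to $\exp(-\|\delta\|^2/2-\rho\sum_j\delta_j)$ on the box. For fixed $p$ and $\rho$, the running solution is therefore violated $O\big(k\ln^{p+1}(T/\beta)\big)$ times, with probability at least $1-3\beta$. The dynamics may be nonlinear, time-varying and unknown.

## VI. Conclusions

Feedback can destroy the link between the complexity and the risk of an individual scenario solution. When it acts through finitely many regimes, complexity still controls the total number of violations. This determines, up to a universal constant and for small $\epsilon$ and $\beta$, the worst-case number of scenarios needed for design under decision-dependent mixtures of two or more regimes.

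Two questions remain open. The best asymptotic constant for the expected number of violations lies between 1 and $(\ln2)^{-2}$, and we have not identified it. We also do not know whether (3) holds when the laws $\mathbb P_x$ merely span a linear space of dimension $m$.
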